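# What Rejection-Count Weights Cost: Sharp FDR Bounds for Detector Fusion and Pooled BH Analyses

Claude

*Autonomous unpublished manuscript*

## Abstract

Contaminated benchmark items can be filtered by combining several training data detectors. The FTD procedure of Zhang et al. (2026) weights each detector by its number of Benjamini–Hochberg (BH) rejections, forms Cauchy-combined p-values, and runs BH again on the same data. We ask what this reuse costs. The weights turn out to have a special property: FTD inherits the false discovery rate (FDR) of the detectors' separate rejection lists pooled together. On a large, fully contaminated benchmark, its FDR with $K$ detectors therefore tends to $1-(1-\alpha)^K$. We then bound the pooled error. On the event that the lists have average length at least $r$, its expectation is at most $(\sqrt\alpha+\sqrt{C/r})^2$, for every sample size, every $K$, and any dependence between detectors. The constant $C=0.2945\ldots$ comes from the Chow–Robbins stopping problem and cannot be lowered. For independent detectors and large benchmarks, FTD obeys the same bound with $C+1/(2K)$ in place of $C$. The proof also gives a sharp finite-sample bound on the marginal FDR of BH.

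## 1 Introduction

A benchmark score says little about a large language model (LLM) that has seen the test items during training. One remedy is to keep only the items that a detector declares clean, while controlling the expected fraction of contaminated items among them. Several detectors are available, and it is rarely known in advance which to trust.

FTD (Zhang et al., 2026) lets the data decide. Detector $k$ first runs BH alone and keeps $R_k$ items. It then receives weight $R_k/\sum_l R_l$ in a Cauchy combination, and a second BH step selects the final set. The published analysis uses the convergence of these weights when a positive fraction of the items is kept.

However, a false discovery raises the weight of the detector that made it, and that weight then helps the same item pass the second step. This feedback is strongest when few items are clean, which is when filtering matters most. Our question is therefore: **how many discoveries must the detectors make before their counts can safely serve as weights, and does that number grow with the number of detectors?**

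On large benchmarks, the number needed per detector stays bounded. Our contributions are as follows.

- **An identity.** FTD inherits the FDR of the pooled first-stage lists (Theorem 2). In particular, it does not control the FDR without a condition on the counts.
- **A sharp inequality for BH.** If BH makes $R$ discoveries, of which $V$ are false, then $\sqrt{\mathbb E V}\le\sqrt{\alpha\,\mathbb E R}+\sqrt C$. This yields a bound on the pooled FDR that is free of $K$ (Theorem 1).
- **The price of the weights.** With many independent detectors averaging at least $r$ discoveries each, the worst-case FDR of FTD is $\alpha+(1.085\ldots+o(1))\sqrt{\alpha/r}$ (Theorem 3). Using only the detector with the most discoveries has worst-case FDR 1 in the same regime.

## 2 Related Works

**Detector Fusion.** Liu and Xie (2020) justify the Cauchy combination for fixed weights and Gaussian dependence at small levels. Ota (2026) studies its calibration at a fixed level. Zhang et al. (2022) use rejection counts to select a detector, with asymptotic guarantees. Finite-sample guarantees for data-driven choices are available by changing the procedure, through cross-weighting (Ignatiadis and Huber, 2021) or symmetric model selection (Bai and Jin, 2024). We analyze the rejection-count weights as they stand.

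**Pooling Separate Analyses.** Efron (2008, Section 5) asked whether separate BH analyses control the combined FDR. He concluded that they do when the expected counts are reasonably large, but noted that for BH this rested on simulation. Pournaderi and Xiang (2022) prove asymptotic control under a signal condition. Pournaderi (2026) shows experimentally that control fails when many groups carry little signal. Zrnic et al. (2020) restore control by adjusting the levels of successive batches. Ramdas (2026) obtains exact pooling by normalizing each analysis, which removes the weighting by size that we study.

For the marginal FDR $\mathbb EV/\mathbb ER$ of BH, Ferreira and Zwinderman (2006) prove asymptotic control when $R/n$ has a positive limit. Zrnic et al. (2020) give a bound in terms of the stability of the rejection count. In contrast, Theorem 1 is finite-sample, assumes nothing about the values of the non-null p-values, and has the optimal constant.

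**Tools.** We use the leave-several-out identity of Ferreira and Zwinderman (2006) and a weak form of the Erlang bound of Janssen et al. (2008), which we reprove. The extremal boundary and its martingale are Shepp's (1969), from the Brownian version of the problem of Chow and Robbins (1965). Maximal inequalities in the style of Katsevich and Ramdas (2020) give the right order in Theorem 1, but lead to the constant $1/2$ in place of $C$; see (9). To our knowledge, the pooling identity and the link between BH and Shepp's boundary are new.

## 3 Problem Definitions

There are $n$ samples and $K$ detectors. The contaminated samples $\mathcal D_{\rm con}$ are the null hypotheses, so a rejected sample is kept as clean. Fix $\alpha\in(0,1/2)$ and put $\alpha_0=\alpha|\mathcal D_{\rm con}|/n$. Detector $k$ assigns sample $i$ a p-value $p_{ik}\in(0,1)$.

**(A1)** The rows $(p_{i1},\dots,p_{iK})$, $i\in\mathcal D_{\rm con}$, have uniform marginals and are independent of each other and of the clean rows.

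We always assume (A1), which allows any dependence within a row. We condition on the clean rows, and call their values together with $\mathcal D_{\rm con}$ a *configuration*. Results about the Cauchy combination also use the following assumption.

**(A2)** Each contaminated row has a Gaussian copula with a fixed nonsingular correlation matrix $\Sigma$.

Independent detectors correspond to $\Sigma=I$. Unless stated otherwise, $o(1)$ refers to $n\to\infty$ with the other parameters fixed, and is **uniform over configurations**.

With $\phi$ and $\Phi$ the standard normal density and distribution function, define
$$C=\max_{\beta>0}\frac{\beta\,\phi(\beta)}{\Phi(\beta)}=0.2945\ldots\tag{1}$$
The maximum is attained at Shepp's constant $a=0.8399\ldots$, and $C=1-a^2$.

## 4 Methods

### 4.1 The BH Procedure

We rescale p-values by $n/\alpha$ and write $x_{ik}=np_{ik}/\alpha$. On rescaled values $y_1,\dots,y_n$, BH (Benjamini and Hochberg, 1995) computes
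$$R=\max\{j\in\{0,\dots,n\}:\#\{i:y_i\le j\}\ge j\}$$
and keeps the $R$ samples with $y_i\le R$. Three standard facts follow from this definition.

- **(B1)** $\#\{i:y_i\le x\}<x$ for every real $x>R$.
- **(B2)** Moving kept values within $[0,R]$ does not change $R$. Let $R^A$ be the count after setting $y_i=0$ for $i\in A$. Then all of $A$ is kept exactly when $\max_{i\in A}y_i\le R^A$, and in that case $R=R^A$.
- **(B3)** As a function of one $y_i$, the count takes two values. It is $R^+=R^{\{i\}}$ if $y_i\le R^+$, and a smaller value $R^-$ otherwise.

### 4.2 FTD as a Pooled Analysis

Let $\mathcal S_k$ be the set kept by BH on detector $k$. It has $R_k$ elements, of which $V_k$ are contaminated. Put
$$L=\sum_kR_k,\qquad w_k=\frac{R_k}{L},\qquad Q=\frac{\sum_kV_k}{L\vee1}.$$
Thus $Q$ is the contaminated fraction of the pooled lists, counted with multiplicity. FTD defines fused p-values by
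$$\cot(\pi q_i(w))=\sum_kw_k\cot(\pi p_{ik})$$
and applies BH to them at level $\alpha$. If $L=0$, we let it keep nothing.

From now on, $R$ and FDP denote the size and the contaminated fraction of the final set. For $r>0$, define
$$\mathrm{FDR}_r=\mathbb E[\mathrm{FDP};\,L\ge Kr].$$
This is the FDR of FTD when it abstains unless the detectors average $r$ discoveries. Taking $r=1/K$ gives the ordinary FDR.

The weights are special because, whenever $w_k>0$,
$$x_{ik}/w_k\le L\iff i\in\mathcal S_k.\tag{2}$$
They stretch every list over the same interval $(0,L]$, where its contaminated members are uniformly placed. A large Cauchy sum is usually dominated by one term. This suggests that the second BH step sees contaminated points at density $Q$ instead of $\alpha_0$, which Lemma 2 makes rigorous.

### 4.3 Theoretical Guarantee

We first state two lemmas, proved in Appendix A. The first limits how far the false discoveries of BH can exceed their nominal share.

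**Lemma 1 (Overshoot of BH).** *For every $k$ and every $\gamma>1$,*
$$\mathbb E(V_k-\gamma\alpha_0R_k)_+\le\frac{C\gamma}{\gamma-1}.$$

For the second, define
$$N_k(x)=\#\{i\in\mathcal D_{\rm con}:x_{ik}\le x\},\qquad \widetilde V(x)=\sum_kN_k(w_kx),$$
$$V(x)=\#\{i\in\mathcal D_{\rm con}:nq_i(w)/\alpha\le x\}.$$
By (2), $\widetilde V(L)=\sum_kV_k$.

**Lemma 2 (Transfer).** *Assume (A2) and fix an integer $J\ge1$. Let $\ell=L\wedge J$ and $j^*=R\vee\ell$.*

*(i) Outside an event of probability $o(1)$, $L\ge1$ implies $V(j)=\widetilde V(j)$ for $j=1,\dots,J$.*

*(ii) $\mathrm{FDR}_r=\mathbb E[V(j^*)/j^*;\,L\ge Kr]+o(1)$, and $V(j^*)/j^*\le1$.*

These lemmas lead to the following theorems, proved in Appendix B.

**Theorem 1 (Sharp bounds for marginal and pooled FDR).** *Under (A1), for all $n$, $K$ and $r>0$,*
$$\sqrt{\mathbb EV_k}\le\sqrt{\alpha_0\,\mathbb ER_k}+\sqrt C,\tag{3}$$
$$\mathbb E\left[\frac{\sum_kV_k}{L\vee Kr}\right]\le\left(\sqrt{\alpha_0}+\sqrt{C/r}\right)^2.\tag{4}$$
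*For each $\alpha$, neither inequality remains true with a smaller constant than $C$.*

The proof of (4) uses only the distribution of each list separately. With $\alpha$ in place of $\alpha_0$, it therefore also covers BH analyses of different families, which is Efron's setting.

**Theorem 2 (FTD inherits the pooled FDR).** *Assume (A2).*

*(a) If $\Sigma=I$, then*
$$\big|\mathrm{FDR}_r-\mathbb E[Q;\,L\ge Kr]\big|\le\mathbb P(R>L)+o(1).$$

*(b) For every $\Sigma$, if all samples are contaminated, the FDR of FTD tends to $1-(1-\alpha)^K$.*

The event $R>L$ requires the fusion to keep more samples than all the lists together, counted with multiplicity. It is impossible once $L\ge n$.

Part (b) shows that Theorem 1 of Zhang et al. (2026) needs a condition on the counts. Their proof of weight convergence uses one, namely a positive limiting rejection fraction. The next theorem replaces it by a fixed number of discoveries per detector.

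Dependence can distort the Cauchy combination even with fixed weights. We measure this separate effect by
$$\kappa=\sup_{w}\ \sup_{0<t\le\alpha}\frac{\mathbb P(q_i(w)\le t)}{t},\qquad i\in\mathcal D_{\rm con},$$
where $w$ ranges over deterministic probability vectors. For $\Sigma=I$, stability of the Cauchy law gives $\kappa=1$.

**Theorem 3 (The price of the weights).** *Assume (A2), and let $C_K=C+1/(2K)$.*

*(a) For every $\gamma>1$ with $\gamma\ge\kappa$,*
$$\mathrm{FDR}_r\le\gamma\alpha_0+\frac{\gamma\,C_K}{(\gamma-1)\,r}+o(1).$$
*In particular, for independent detectors,*
$$\mathrm{FDR}_r\le\left(\sqrt{\alpha_0}+\sqrt{C_K/r}\right)^2+o(1).\tag{5}$$

*(b) For independent detectors, let $\Delta_K(r)=\limsup_n\sup\mathrm{FDR}_r$, with the supremum over configurations. As $r\to\infty$, both $\liminf_K\Delta_K(r)$ and $\limsup_K\Delta_K(r)$ equal*
$$\alpha+(2+o(1))\sqrt{C\alpha/r}.$$

**Remark 1.** Keeping only the longest list has no such bound. Take independent detectors and $\lceil r\rceil$ clean samples, each with $x_{ik}=1$ for all $k$. Then $L\ge Kr$ surely. As $n\to\infty$, the $V_k$ converge to i.i.d. variables with unbounded support. The contaminated fraction of the longest list therefore tends to 1 as $K\to\infty$.

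Two other fusion rules have guarantees without an $o(1)$ term. The first is an instance of e-BH (Wang and Ramdas, 2022).

**Corollary 1 (Finite-sample fusion).** *Let $m_i$ be the number of lists containing sample $i$.*

*(a) Under (A1), a data-dependent set $\mathcal S$ has FDR at most $\theta$ if it is always either empty or satisfies*
$$\theta\,|\mathcal S|\min_{i\in\mathcal S}m_i\ge\left(\sqrt\alpha+\sqrt{C/r}\right)^2(L\vee Kr).$$

*(b) For independent detectors, replace $q_i$ in FTD by $\min_kp_{ik}/w_k$. Then $\mathrm{FDR}_r\le(\sqrt{\alpha_0}+\sqrt{C/r})^2$ for all $n$ and $K$.*

For the Cauchy rule, the $o(1)$ term cannot be made uniform in $K$.

**Proposition 1.** *Fix $n$ and let $K\to\infty$ with independent detectors. Whatever the clean p-values, FTD keeps every contaminated sample with probability tending to 1.*

## 5 Numerical Consequences

We report no experiments. Table 1 evaluates the bounds at the values $K=6$ and $\alpha=0.15$ used by Zhang et al. (2026), taking the worst case $\alpha_0=\alpha$.

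| Required average count $r$ | 10 | 100 | 500 | 2000 |
|---|---|---|---|---|
| Pooled bound (4) | 0.313 | 0.195 | 0.170 | 0.160 |
| FTD bound (5), as $n\to\infty$ | 0.339 | 0.202 | 0.173 | 0.161 |
| Nominal level at which (5) gives 0.15 | 0.037 | 0.106 | 0.129 | 0.139 |

*Table 1: Bounds are rounded up and levels are rounded down.*

With no requirement on the counts, Theorem 2(b) gives a limiting FDR of $0.623$. With a few hundred discoveries per detector, a modest reduction of the nominal level pays for the weights.

## 6 Conclusion

Rejection-count weights pass the error of the pooled first-stage lists on to the fused set. That error is controlled by the average list length, however many lists there are. Its worst case arises when the clean p-values make BH follow Shepp's optimal stopping boundary. In practice, one can fix $r$ in advance, adjust the level by (5), and abstain when the detectors average fewer than $r$ discoveries.

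## 7 Limitations

We assume exactly uniform null p-values that are independent across samples, so the dependence caused by a shared finite reference set is not covered. The results for the Cauchy rule need (A2). They come with no rate of convergence, and we do not evaluate $\kappa$ for correlated detectors. The sharpness statement for FTD takes $n$, then $K$, then $r$ to infinity, and we do not claim that (5) is optimal for small $K$. We do not study power.

## A Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 1

We first prove a deterministic inequality. Its integral is the reciprocal of the Erlang B formula.

**Lemma 3.** *For every integer $v\ge0$ and real $y>0$,*
$$(v-y)_+\le C\int_0^\infty(1+x/y)^ve^{-x}\,dx.$$

*Proof.* Assume $v>y$. Let $g(z)=z-1-\log z$, and let $z_-(s)<1<z_+(s)$ solve $g(z)=s^2/2$ for $s>0$. Since $g''(z)=z^{-2}$, Taylor's formula gives
$$1-z_-(s)\le s,\qquad z_+'(s)=\frac{s\,z_+}{z_+-1}\ge1.$$
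Put $2d=z_+-z_-=\log(z_+/z_-)$. Then $z_\pm=de^{\pm d}/\sinh d$, so
$$\frac{s^2}{2}=d\coth d-1+\log\frac{\sinh d}{d}\le\frac{d^2}{3}+\frac{d^2}{6}.$$
Hence $z_+(s)-z_-(s)\ge2s$.

Choose $s_0$ with $z_-(s_0)=y/v$. The set $\{z\ge y/v:g(z)\le s^2/2\}$ has length
$$z_+(s)-z_-(s\wedge s_0)\ge s+(s\wedge s_0).$$
The right side is the length of $\{u\ge-s_0:|u|\le s\}$. Substituting $x=vz-y$ and comparing level sets gives
$$\int_0^\infty(1+x/y)^ve^{-x}dx=ve^{vs_0^2/2}\int_{y/v}^\infty e^{-vg(z)}dz\ge ve^{vs_0^2/2}\int_{-s_0}^\infty e^{-vu^2/2}du.$$
The last expression is $\sqrt v\,\Phi(\beta)/\phi(\beta)$ with $\beta=s_0\sqrt v$. By (1), it is at least $vs_0/C\ge(v-y)/C$. ∎

To prove Lemma 1, we may assume $\alpha_0>0$. For nonempty $A\subseteq\mathcal D_{\rm con}$, the count $R_k^A$ is independent of $(x_{ik})_{i\in A}$. So (B2) gives
$$\mathbb E\big[R_k^{-|A|};\,A\subseteq\mathcal S_k\big]=(\alpha/n)^{|A|}.$$
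Expanding over subsets $A$, we obtain for $u\ge0$
$$\mathbb E\big[(1+u/R_k)^{V_k};\,R_k\ge1\big]\le(1+u\alpha/n)^{|\mathcal D_{\rm con}|}\le e^{\alpha_0u}.$$
Apply Lemma 3 with $v=V_k$ and $y=\gamma\alpha_0R_k$, and take $u=x/(\gamma\alpha_0)$. This yields
$$\mathbb E(V_k-\gamma\alpha_0R_k)_+\le C\int_0^\infty e^{x/\gamma-x}dx=\frac{C\gamma}{\gamma-1}.\qquad∎$$

### A.2 Proof of Lemma 2

We use two properties of a contaminated row $p$ under (A2), conditionally on $p_k\le t$ as $t\to0$.

**(T1)** For $l\ne k$, $\min(p_l,1-p_l)/t\to\infty$ in probability. This is the tail independence of a bivariate normal with correlation in $(-1,1)$.

**(T2)** The law of $(p_k/t,p_{-k})$ is within $o(1)$ in total variation of a product law with uniform first factor. Indeed, given $p_k=ut$, the other Gaussian scores have a fixed nonsingular covariance and a mean linear in $\Phi^{-1}(ut)$. For each $u\in(0,1)$ we have $\Phi^{-1}(ut)-\Phi^{-1}(t)\to0$, and dominated convergence gives the claim.

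Call a contaminated entry *small* if $x_{ik}\le J$. By (T1), the probability that some row has two small entries is $o(1)$.

**Part (i).** For deterministic $w$, compare the events
$$\{q(w)\le t\}\quad\text{and}\quad\{p_k\le w_kt\text{ for some }k\}.\tag{6}$$
Both imply $\min_kp_k\le t$. Condition on $p_k\le t$ and write $p_k=ut$, with $u$ uniform. By (T1), uniformly in $w$,
$$\pi t\Big[\sum_lw_l\cot(\pi p_l)-\cot(\pi t)\Big]=\frac{w_k}{u}-1+o_{\mathbb P}(1).$$
Also by (T1), the second event in (6) agrees with $\{u\le w_k\}$ with conditional probability $1-o(1)$. For $0<\eta<1$ we have $\mathbb P(|w_k/u-1|\le\eta)\le2\eta/(1-\eta^2)$. Hence the events in (6) differ with probability $o(t)$, uniformly in $w$.

Now consider the learned weights. By (B3), the rows other than $i$ determine a set of at most $2^K$ vectors that contains $w$ whenever $L\ge1$. Take a union bound over these vectors, over contaminated $i$, and over $t=\alpha j/n$ with $j\le J$. The total probability is $2^KnJ\cdot o(1/n)=o(1)$.

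Call the array *regular* if the events (6) agree for all these $i$ and $t$, and no row has two small entries. Arrays with $L\ge1$ that are not regular have probability $o(1)$. A regular array satisfies (i).

**Part (ii).** If $R\ge\ell$, then $V(j^*)/j^*=\mathrm{FDP}\le1$. If $R<\ell$, then $V(\ell)<\ell$ by (B1).

When $L\ge1$, let
$$E=\{(i,k):i\in\mathcal D_{\rm con},\ x_{ik}\le w_k\ell\}.$$
Redraw each $x_{ik}$ with $(i,k)\in E$ independently and uniformly on $(0,w_k\ell]$. Primes denote quantities computed from the new array. Since $w_k\ell\le R_k\wedge J$, only small entries move. By (B2), the counts $R_k$, the weights and the set $E$ are unchanged.

The redraw changes the law of the array by $o(1)$ in total variation. To see this, use (T1) and (T2) to modify each row law by $o(1/n)$, so that a row has at most one small entry and its density does not depend on that entry's value. The redraw preserves the modified law exactly, because it samples uniformly within boxes that partition $\{L\ge1\}$ and on which the density is constant. Therefore
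$$\mathrm{FDR}_r=\mathbb E[\mathrm{FDP}';\,L\ge Kr]+o(1),$$
and both arrays are regular outside an event of probability $o(1)$.

Suppose both are regular. Every row meeting $E$ is counted at index $\ell$ in both arrays, and the other rows are unchanged. Thus $V'(j)=V(j)$ for $j\ge\ell$, while $V'(j)=\widetilde V'(j)$ for $j\le\ell$. If $R\ge\ell$, it follows that $\mathrm{FDP}'=V(R)/R$.

If $R<\ell$, then $\mathrm{FDP}'=\widetilde V'(\hat R)/(\hat R\vee1)$, where
$$\hat R=\max\{0\le j\le\ell:\widetilde V'(j)+U(j)\ge j\}$$
and $U(j)$ is the unchanged number of clean samples with $nq_i/\alpha\le j$. Given the original array, the values $x'_{ik}/w_k$ for $(i,k)\in E$ are $\widetilde V(\ell)$ independent uniforms on $(0,\ell]$.

Let $\hat R^e$ be the count when value $e$ is set to zero. As in (B2), value $e$ contributes $\mathbb E[(\hat R^e/\ell)/\hat R^e]=1/\ell$ to the conditional mean of $\widetilde V'(\hat R)/(\hat R\vee1)$. That mean is therefore $\widetilde V(\ell)/\ell=V(\ell)/\ell$.

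Finally, if the original array is regular and $R<\ell$, then $\hat R<\ell$. Maximality of $\hat R$ then shows that the ratio is at most 1 for every redraw. So the exceptional events contribute $o(1)$. ∎

## B Appendix B: Proofs of the Theorems

### B.1 Two approximations

Assume (A2). By (T1) and the Poisson approximation for rare events, we have the following.

**(T3)** For fixed $J$, the processes $N_1,\dots,N_K$ on $[0,J]$ are jointly within $o(1)$ in total variation of independent Poisson processes of rate $\alpha_0$.

For large indices we use a uniform law of large numbers. Let $V^w(x)$ be $V(x)$ computed with deterministic weights $w$, and put
$$Z_J=\sup_{j\ge J}\ \frac1j\ \sup_{w,\ x\le j\wedge n}\big|V^w(x)-\mathbb EV^w(x)\big|.$$

**Lemma 4.** *$\mathbb EZ_J\le cK/\sqrt J$ for an absolute constant $c$.*

*Proof.* In the coordinates $\cot(\pi p_k)$, the sets $\{q(w)\le t\}$ are half-spaces, so their VC dimension is at most $K+1$. For $x\le m$, only rows with $\min_kx_{ik}\le m$ are counted. Their expected number is at most $Km$.

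Over $M$ points, the Rademacher process of a class of VC dimension $d$ has expected supremum $O(\sqrt{dM})$ (Vershynin, 2018, Section 8.3). By symmetrization and Jensen's inequality, the supremum over $w$ and $x\le m$ has mean $O(K\sqrt m)$. Summing over the blocks $2^hJ\le j<2^{h+1}J$ proves the claim. ∎

### B.2 Upper bounds in Theorem 1

Let $D=\sum_k(V_k-\gamma\alpha_0R_k)_+$. By Lemma 1,
$$\sum_kV_k\le\gamma\alpha_0L+D,\qquad\mathbb ED\le\frac{KC\gamma}{\gamma-1}.\tag{7}$$
So the left side of (4) is at most $\gamma\alpha_0+C\gamma/((\gamma-1)r)$. Likewise, $\mathbb EV_k\le\gamma\alpha_0\mathbb ER_k+C\gamma/(\gamma-1)$. Both (3) and (4) now follow from
$$\inf_{\gamma>1}\Big\{\gamma s+\frac{\gamma t}{\gamma-1}\Big\}=(\sqrt s+\sqrt t)^2,\qquad s,t\ge0.\tag{8}$$
Optimality of $C$ is proved in B.6. ∎

### B.3 Proof of Theorem 2(a)

For $\Sigma=I$ we have $\mathbb EV^w(x)=\alpha_0x$. Apply Lemma 2(ii) and consider the event $R\le L$.

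If $L\le J$, then $j^*=L$, and $V(L)/L=Q$ on regular arrays.

If $L>J$, then $|V(j^*)/j^*-\alpha_0|\le Z_J$. Taking $w$ to be each coordinate vector also gives $|Q-\alpha_0|\le KZ_J$.

The difference in the theorem is thus at most $\mathbb P(R>L)+(K+1)\mathbb EZ_J+o(1)$. Let $n\to\infty$ and then $J\to\infty$. ∎

### B.4 Proof of Theorem 3(a)

On $\{1\le L\le J\}$, define
$$\xi=\max_{L\le j\le J}\big[\widetilde V(j)-\widetilde V(L)-\gamma\alpha_0(j-L)\big],$$
and put $\xi=0$ elsewhere. If $j^*\ge J$, then $V(j^*)/j^*\le\kappa\alpha_0+Z_J$. If $j^*<J$, then $L\le j^*$, and on regular arrays (7) gives $V(j^*)\le\gamma\alpha_0j^*+D+\xi$. Lemma 2(ii) therefore yields
$$\mathrm{FDR}_r\le\gamma\alpha_0+\frac{\mathbb ED}{Kr}+\mathbb E\Big[1\wedge\frac{\xi}{Kr}\Big]+\mathbb EZ_J+o(1).$$

It remains to bound $\xi$. Let $R_k^J$ be the BH count with the maximum restricted to $j\le J$, and define $\xi^J$ from these counts in the same way. They equal $R_k$ when $L\le J$, so $\xi\le\xi^J$. Since $\xi^J$ depends only on the processes $N_k$ on $[0,J]$, (T3) lets us take them to be independent Poisson processes at a cost of $o(1)$.

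Condition on all $R_k^J$ and on each path $N_k$ up to $R_k^J$. The remaining points form Poisson processes conditioned on a decreasing event, namely that no later index passes the BH test. The variable $\xi^J$ is increasing in these points.

By Harris's inequality, an increasing and a decreasing square-integrable function of a Poisson process have nonpositive covariance (Last and Penrose, 2017, Theorem 20.4). Dropping the decreasing event can therefore only increase the mean of $\xi^J$. Once it is dropped, $\widetilde V(L+\cdot)-\widetilde V(L)$ is a Poisson process of rate $\sum_kw_k\alpha_0=\alpha_0$. With $\Pi$ a unit-rate Poisson process, we obtain
$$\mathbb E\xi^J\le\mathbb E\sup_{x\ge0}\big(\Pi(x)-\gamma x\big)\le\frac{\gamma}{2(\gamma-1)}.\tag{9}$$
For the last step, put $\eta=2(\gamma-1)/\gamma$. Then $e^\eta-1\le\eta/(1-\eta/2)=\gamma\eta$, so $e^{\eta(\Pi(x)-\gamma x)}$ is a supermartingale. The supremum thus exceeds $z$ with probability at most $e^{-\eta z}$.

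Insert (7) and (9), and let $n\to\infty$ and then $J\to\infty$. The error terms do not depend on $\gamma$, so (8) gives (5). ∎

### B.5 Specialist detectors and Theorem 2(b)

A *profile* is a finite multiset of positive integers. Let $H(j)$ be the number of its elements that are at most $j$. For each detector $k$ and each element $m$, create one clean sample with $x_{ik}=m$ and $p_{il}=1/2$ for $l\ne k$. Let all other samples be contaminated. The number $n_1$ of clean samples does not depend on $n$. Define
$$\rho=\max\{j\ge0:\Pi(\alpha j)+H(j)\ge j\},\qquad\nu=\Pi(\alpha\rho).$$
Chernoff's bound shows that $R_k$ has exponential tails uniformly in $n$. Together with (T3), this implies that the pairs $(R_k,V_k)$ converge in law to independent copies $(\rho_k,\nu_k)$ of $(\rho,\nu)$, and that their means converge. We claim that
$$\liminf_n\mathrm{FDR}_r\ge\lim_n\mathbb E[Q;\,L\ge Kr]=\mathbb E\Big[\frac{\sum_k\nu_k}{\sum_k\rho_k};\ \sum_k\rho_k\ge Kr\Big].\tag{10}$$

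Fix $J$ and suppose $1\le L\le J$, so that $w$ lies in a fixed finite set. A clean sample with $x_{ik}=m$ is counted at index $j\le J$ exactly when
$$w_k\cot(\pi\alpha m/n)\ge\cot(\pi\alpha j/n).$$
For large $n$ this is equivalent to $m\le w_kj$. The case $m=w_kj$ is included because $z\cot z$ decreases on $(0,\pi/2)$.

On regular arrays, the total fused count at $j\le J$ is therefore $\sum_k\#\{i:x_{ik}\le w_kj\}$. It equals $L$ at $j=L$. By (B1), it is less than $j$ for $L<j\le J$. Hence either $R=L$ and $\mathrm{FDP}=Q$, or $R>J$ and $\mathrm{FDP}\ge1-n_1/J$. In both cases $\mathrm{FDP}\ge Q-n_1/J$. Since $L$ is tight, letting $J\to\infty$ proves (10).

For Theorem 2(b), take the empty profile and $r=1/K$. Then $\mathrm{FDP}\le Q=\mathbf 1\{L\ge1\}$. Each $\mathbb P(R_k\ge1)$ is the FDR of BH under the global null, which is exactly $\alpha$. Independence in the limit gives $\mathbb P(L\ge1)\to1-(1-\alpha)^K$. ∎

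### B.6 Sharpness in Theorems 1 and 3

**Lemma 5.** *As $\varepsilon\downarrow0$, there are profiles with*
$$\mathbb E\nu-(1+\varepsilon)\alpha\,\mathbb E\rho\ge\frac{C-o(1)}{\varepsilon}.$$

*Proof.* Take $\varepsilon\le1$ and set
$$b(t)=(1+\varepsilon)t+a\sqrt t,\qquad H(j)=\big\lfloor(j-b(\alpha j))_+\big\rfloor.$$
The function $j-b(\alpha j)$ is convex and vanishes at zero, so $H$ is nondecreasing. We first work with this infinite profile.

Index $j$ passes exactly when $\Pi(\alpha j)\ge j\wedge b(\alpha j)$. Hence $\rho$ has exponential tails. With $\tau=\alpha\rho$,
$$\nu-(1+\varepsilon)\tau\ge a\sqrt\tau-c_0,\tag{11}$$
where $c_0=\sup_{j\ge0}(2\alpha j+a\sqrt{\alpha j}-j)<\infty$.

The process $B_\varepsilon(t)=\varepsilon\Pi(t/\varepsilon^2)-t/\varepsilon$ converges in law to a Brownian motion $B$. The condition $\Pi(t/\varepsilon^2)\ge b(t/\varepsilon^2)$ reads $B_\varepsilon(t)\ge t+a\sqrt t$. Let
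$$T=\sup\{t>0:B(t)>t+a\sqrt t\},\qquad\sup\emptyset=0.$$
Under a Skorokhod coupling the convergence is locally uniform, and the grid spacing $\alpha\varepsilon^2$ tends to zero. Thus $\liminf\varepsilon^2\tau\ge T$. By (11) and Fatou's lemma,
$$\liminf_{\varepsilon\downarrow0}\ \varepsilon\,\mathbb E[\nu-(1+\varepsilon)\tau]\ge a\,\mathbb E\sqrt T.$$

We now show that $a\,\mathbb E\sqrt T=C$. The process $W(s)=sB(1/s)$ is a Brownian motion, and
$$\sigma=1/T=\inf\{s:W(s)-1>a\sqrt s\}.$$
Consider Shepp's martingale
$$M(s)=\int_0^\infty e^{u(W(s)-1)-u^2s/2}\,du=\frac1{\sqrt s}\,\frac{\Phi}{\phi}\Big(\frac{W(s)-1}{\sqrt s}\Big),\qquad M(0)=1.$$
The function $\Phi/\phi$ is increasing and equals $a/C$ at $a$. So $M(\sigma)=a/(C\sqrt\sigma)$ when $\sigma<\infty$, and $M(s)\le a/(C\sqrt s)$ when $\sigma>s$. Optional stopping at $\sigma\wedge s$, followed by $s\to\infty$, gives $1=(a/C)\,\mathbb E\sqrt T$.

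Finally, replace $H(j)$ by $H(j\wedge m)$ to obtain a finite profile. The new count is at most $\rho$, and equals $\rho$ when $\rho\le m$. By dominated convergence, $m=m(\varepsilon)$ can be chosen so that both means change by at most 1. ∎

For these profiles, put $\mu=\alpha\mathbb E\rho$. Lemma 5 and the limit of (3) give
$$\varepsilon\mu+\frac{C-o(1)}{\varepsilon}\le\mathbb E\nu-\mu\le2\sqrt{C\mu}+C.$$
Multiplying by $\varepsilon$ shows that $(\varepsilon\sqrt\mu-\sqrt C)^2\to0$. Therefore
$$\mu\sim C/\varepsilon^2,\qquad\mathbb E\nu-\mu=(2+o(1))\sqrt{C\mu}.$$
This rules out any smaller constant in (3).

Next, fix $\lambda>1$ and take $\varepsilon=\sqrt{C/(\lambda\alpha r)}$. As $r\to\infty$ we have $\mathbb E\rho\sim\lambda r$, so $\mathbb E\rho>r$ for large $r$. By the law of large numbers, as $K\to\infty$ the right side of (10) tends to
$$\frac{\mathbb E\nu}{\mathbb E\rho}=\alpha+(2+o(1))\sqrt{\frac{C\alpha}{\lambda r}}.$$
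Letting $\lambda\downarrow1$ proves that $C$ is optimal in (4), and gives the lower bound in Theorem 3(b). The matching upper bound is (5), since $C_K\to C$. ∎

### B.7 Proof of Corollary 1

For (a), note that $|\mathcal S\cap\mathcal D_{\rm con}|\min_{i\in\mathcal S}m_i\le\sum_kV_k$. Combine this with the stated condition and apply (4).

For (b), let $y_i=\min_kx_{ik}/w_k$. By (B1), the final count is at most $L$, so only samples with $m_i\ge1$ can be kept. The count remains at most $L$ when such a $y_i$ is set to zero, by (B2).

Condition on the sets $\mathcal S_k$ and on all entries $x_{ik}$ with $i\notin\mathcal S_k$. By (B2), the contaminated values $x_{ik}/w_k$ with $i\in\mathcal S_k$ are independent and uniform on $(0,L]$. The contaminated $y_i$ are therefore independent, with $\mathbb P(y_i\le j)\le m_ij/L$ for $j\le L$. By (B2) applied to the final step, sample $i$ contributes at most $m_i/L$ to the conditional FDR. These contributions sum to $Q$, and (4) completes the proof. ∎

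### B.8 Proof of Proposition 1

Fix a contaminated sample $i$, let $X_k=\cot(\pi p_{ik})$, and take $R_k^-$ from (B3). If $i\in\mathcal S_k$, then $X_k>0$ and $R_k\ge R_k^-+1$. Otherwise $R_k=R_k^-$. Since $p_{ik}\le\alpha/n$ implies $i\in\mathcal S_k$,
$$\frac1K\sum_kR_kX_k\ge\frac1K\sum_kR_k^-X_k+\frac1K\sum_kX_k\mathbf 1\{p_{ik}\le\alpha/n\}.$$
Given the other rows, the first term on the right is a centered Cauchy variable with scale at most $n$. The second is an average of i.i.d. nonnegative variables with infinite mean, so it tends to infinity.

We have $L\le nK$, and $L\ge1$ with probability tending to 1. Hence $\cot(\pi q_i)\to\infty$ in probability. In particular, $q_i\le\alpha/n$ with probability tending to 1, and then sample $i$ is kept. A union bound over the contaminated samples completes the proof. ∎
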